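# Distributed event-triggered aggregative optimization under convexity alone: how far apart must the two time scales be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed aggregative optimization by gradient dynamics that are fed by a fast linear consensus estimator with event-triggered broadcasts. The global cost is convex and has a minimizer. No error bound, uniqueness of the minimizer or convexity of the local costs is assumed. The question is how small the time-scale ratio $\delta$ must be for the decisions to stay near the centralized gradient flow for all time. For a fixed network and estimator, bounded initial errors, and small triggering thresholds of order $t^{-\gamma}$ with $\gamma>1$, the answer depends on the number $n$ of decision variables in three ways. With Lipschitz data, it suffices that $\delta$ be exponentially small in $n$. If the exchanged signals also have Lipschitz Jacobians and the estimator is symmetric, $\delta\ll n^{-2}$ suffices. If, in addition, the estimator tracks ramps, $\delta$ need not depend on $n$. In each case the decisions converge to a single minimizer. For every symmetric estimator that does not track ramps, including the proportional-integral one, examples show that an exponentially small $\delta$ is necessary in the first case and that $\delta=O(1/n)$ is necessary in the second.

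## 1. Introduction

In price-based energy management, each of $N$ distributed energy resources (DERs) chooses a generation schedule $x_i$, pays a cost $c_i(x_i)$, and sells at a price $p(\sigma)$ set by the average generation $\sigma$. With $f_i(x_i,\sigma)=c_i(x_i)-p(\sigma)^Tx_i$, cooperating DERs solve the aggregative optimization problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x_i,\sigma(x)).\tag{1}$$

Schedules that cover many periods make $n$ large even on a small network. Flat parts of the marginal costs can make the optimum non-unique and the convergence of gradient dynamics arbitrarily slow.

Problem (1) was introduced in [15]. Cai, Xiao, Wei and Wang [6] solve it with slow gradient dynamics and a fast event-triggered proportional-integral (PI) estimator. Their design rests on the principle that, for a small time-scale ratio $\delta$, the network behaves like the centralized gradient flow. They justify it with singular perturbation theory [14], and for this they assume an error bound that makes the centralized flow exponentially stable.

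Under convexity alone, the available theory says much less. Infinite-horizon singular perturbation theorems require asymptotic or exponential stability of the reduced system [12,14], and their estimates depend on its stability margin. Invariance arguments give convergence to the set of stationary points [7,11], but do not locate the trajectory. The Kurdyka–Łojasiewicz inequality can fail for convex functions [4,5]. To the author's knowledge, no earlier result bounds the distance between the distributed and centralized trajectories uniformly in time and over convex costs.

This paper gives such bounds and shows what they must depend on. There are three contributions.

(i) Every convex gradient flow in $\mathbb R^n$ with Lipschitz gradient is shown to have an $L^1$ gain of order $16^n$ from disturbance to velocity. This yields an infinite-horizon singular perturbation theorem that needs no stability margin (Theorem 1). For undisturbed flows, finite length is due to Manselli and Pucci [16]; see also [8,9]. Exponential upper and lower bounds for undisturbed paths are given in [1].

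(ii) If the exchanged signals have Lipschitz Jacobians, the first-order error of a symmetric estimator is shown to act as a change of metric. Together with a bound on the oscillations of the trajectory, this reduces the required separation from exponential to polynomial in $n$. If the estimator has no lag, meaning that it tracks ramps exactly, the dependence on $n$ disappears (Theorem 2). Three PI estimators in cascade achieve this.

(iii) Lower bounds are proved for every symmetric estimator with lag (Theorem 3). Hence, in the smoother class, a symmetric estimator recovers the centralized flow uniformly in time and dimension if and only if it tracks ramps. This is so even though the optimization problem is static.

For a fixed network, a small fixed tolerance and small thresholds, the results are as follows.

| Data | Symmetric estimator | Sufficient | Necessary |
|---|---|---|---|
| Assumption 1 | with lag | $\delta\ll16^{-n}$ | $\delta=O((3/4)^n)$ |
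| Assumptions 1–2 | with lag | $\delta\ll n^{-2}$ | $\delta=O(1/n)$ |
| Assumptions 1–2 | without lag | $\delta\ll1$ | no condition involving $n$ |

Section 2 states the problem and Section 3 proves the upper bounds. Section 4 constructs the examples behind the lower bounds, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball. $\nabla_1f_i$ and $\nabla_2f_i$ are the gradients in the two arguments of $f_i$, and $\nabla\phi_i$ is the transposed Jacobian of $\phi_i$. Put $J=1_N1_N^T/N$. Network matrices act on vector signals componentwise. For a signal on $[0,T]$ and a fixed $\gamma\in(1,3/2]$,

$$\|u\|_1=\int_0^T|u|\,dt,\qquad \|u\|_*^2=\int_0^T(1+t)^\gamma|u|^2\,dt .$$

Thus $\|u\|_1\le\|u\|_*/\sqrt{\gamma-1}$.

## 2. Problem formulation

The $N\ge2$ agents communicate over a connected undirected graph with Laplacian $L$. Agent $i$ is a single integrator with state $x_i\in\mathbb R^{n_i}$, and $n=\sum_in_i$. The aggregate in (1) is $\sigma(x)=\frac1N\sum_i\phi_i(x_i)\in\mathbb R^m$. Only agent $i$ knows $f_i$ and $\phi_i$.

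**Assumption 1.** The function $f$ is convex and attains its minimum $f^*$. The functions $f_i$ and $\phi_i$ are continuously differentiable. The maps $\nabla f$, $\phi_i$, $\nabla_2f_i$ and $\nabla_1f_i(x_i,\cdot)$ are $l$-Lipschitz.

**Assumption 2.** The maps $\nabla_2f_i$ are continuously differentiable, and the Jacobians of $\phi_i$ and $\nabla_2f_i$ are $l$-Lipschitz.

Both assumptions hold for DERs with an affine decreasing price and convex costs $c_i$ with Lipschitz gradients, provided that an optimum exists.

The centralized algorithm is

$$\dot y=-\nabla f(y).\tag{2}$$

For a trajectory $x$ of a distributed algorithm, let $y$ solve (2) with $y(0)=x(0)$, and define

$$\operatorname{dev}(x)=\sup_{t\ge0}|x(t)-y(t)|.$$

A bound on $\operatorname{dev}(x)$ controls both the transient and the optimum that is finally selected.

The following standard facts are used. If $\dot x=-\nabla f(x)+d$ and $y$ is any solution of (2), monotonicity of $\nabla f$ gives

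$$|x(t)-y(t)|\le|x(s)-y(s)|+\int_s^t|d|,\qquad t\ge s.\tag{3}$$

Moreover, $|\nabla f|^2\le2l(f-f^*)$. By cocoercivity, $g(t)=\nabla f(x(t))$ satisfies $\langle\dot g,\dot x\rangle\ge|\dot g|^2/l$ almost everywhere.

## 3. Main results

As in [6], agent $i$ runs

$$\dot x_i=-\nabla_1f_i(x_i,\eta_{i1})-\nabla\phi_i(x_i)\eta_{i2}.\tag{4}$$

Here $\eta_1=\operatorname{col}(\eta_{i1})$ and $\eta_2=\operatorname{col}(\eta_{i2})$ are the outputs of two copies of an average consensus estimator. Their inputs are $u_1=\operatorname{col}(\phi_i(x_i))$ and $u_2=\operatorname{col}(\nabla_2f_i(x_i,\eta_{i1}))$. The estimator of [6] is the PI estimator [10]

$$\delta\dot\eta=-\eta-L\hat\eta-L\hat w+u,\qquad \delta\dot w=L\hat\eta,\tag{5}$$

where hats denote the values last broadcast.

The trigger is time dependent, as in [6,18]. Agent $i$ broadcasts at $t=0$ and whenever its estimator variables are at distance $\theta_i(t)$ from their last broadcast values. The thresholds are positive and continuous, with

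$$\Big(\sum_i\theta_i(t)^2\Big)^{1/2}\le\beta(1+t)^{-\gamma}.\tag{6}$$

This includes the exponential thresholds of [6]. The value $\beta=0$ stands for continuous communication.

The analysis covers every estimator that takes the following form once constant modes that influence nothing are deleted:

$$\delta\dot\xi=A\xi+Bu+QE,\qquad\eta=C_1\xi+C_0u.\tag{7}$$

Here $E$ is the broadcast error, so $|E|\le\beta(1+t)^{-\gamma}$. The matrix $A$ is Hurwitz, and $G(s)=C_1(sI-A)^{-1}B+C_0$ satisfies $G(0)=J$. Define the *lag matrix*

$$D=G'(0)=-C_1A^{-2}B.$$

With $E=0$, a ramp input of slope $v$ leaves the steady error $\delta Dv$. The estimator is called *symmetric* if $D=D^T$, and it *tracks ramps* if $D=0$.

**Remark 1.** In (5), the deleted mode is the mean of $w$. On an eigenspace of $L$ with eigenvalue $\lambda>0$, one has $G(s)=s/(s^2+(1+\lambda)s+\lambda^2)$. On the consensus subspace, $G(s)=1/(s+1)$. Hence $D=(L^+)^2-J$, where $L^+$ is the pseudoinverse. This matrix is symmetric and nonzero on every graph.

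Now connect three copies of (5) in series, with outputs $\eta^{(1)},\eta^{(2)},\eta^{(3)}$, and let each agent use $3\eta^{(2)}-2\eta^{(3)}$. The transfer matrix becomes $3G^2-2G^3$. On each eigenspace $G(0)\in\{0,1\}$, so its value at zero is $J$ and its derivative $6G(I-G)G'$ vanishes there. Thus $D=0$. The polynomial is the filter-sharpening rule of [13]. Ramp-tracking estimators were designed for time-varying signals in [2].

Put $\phi(x)=\operatorname{col}(\phi_i(x_i))$ and $\psi(x)=\operatorname{col}(\nabla_2f_i(x_i,\sigma(x)))$. Both maps are $l(1+l)$-Lipschitz. With

$$g=\nabla f(x),\qquad e_1=\eta_1-J\phi(x),\qquad e_2=\eta_2-J\psi(x),$$

system (4) reads $\dot x=-g+d$, where $|d|\le l(|e_1|+|e_2|)$.

Both $d$ and $\dot\xi$ grow at most linearly in $(x,\xi)$. By (3) and Gronwall's inequality, the states are bounded on bounded intervals, so the broadcast variables are Lipschitz in time there. The thresholds have a positive minimum on such intervals. Therefore there is no Zeno behavior, and solutions extend to $[0,\infty)$. The upper bounds below hold for every solution.

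Let $\rho$ be the initial distance of the estimator states from their equilibrium for the constant inputs $\phi(x(0))$ and $\psi(x(0))$. Fix a minimizer $x^*$ and a number $R$ with

$$|x(0)-x^*|\le R,\qquad\rho\le R,\qquad\beta\le R.$$

Throughout this section $0<\delta\le1$. The constants $C,c>0$ depend only on $l$, $R$, $\gamma$ and the matrices in (7). In particular, they do not depend on $n$, $m$, $T$ or the particular costs.

The first lemma extends the directional averaging argument of [16] to disturbed flows, along which $f$ need not decrease.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with Lipschitz gradient, and let $\dot x=-\nabla f(x)+d$ on $[0,T]$ with $d$ integrable. Then*

$$\|\dot x\|_1\le4\cdot16^n\big(\operatorname{diam}x([0,T])+2\|d\|_1\big).\tag{8}$$

**Proof.** For $u\in\mathbb B$, put $a_u(t)=\langle u,x(t)\rangle-\int_0^t|d|$ and $m_u(t)=\max_{s\in[t,T]}a_u(s)$. Call $t$ a *record for $u$* if $a_u(t)=m_u(t)$. The set of such pairs $(t,u)$ is closed.

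The function $m_u$ is nonincreasing, and $m_u-a_u\ge0$ vanishes at records. Thus $\dot a_u=\dot m_u$ at almost every record, and

$$\int_{\text{records for }u}|\langle u,\dot x\rangle|\,dt\le m_u(0)-m_u(T)+\|d\|_1\le\operatorname{diam}x([0,T])+2\|d\|_1.\tag{9}$$

It remains to show that each $t$ is a record for many $u$. Let $y$ solve (2) with $y(t)=x(t)$, and let $t\le s\le s'$. Since $f(y(\tau))\ge f(y(s'))$ for $\tau\le s'$, convexity shows that $|y(\tau)-y(s')|$ is nonincreasing on $[t,s']$. Squaring $|y(s)-y(s')|\le|y(t)-y(s')|$ gives

$$\langle y(s)-y(t),\,y(s')-y(t)\rangle\ge0.$$

The closed convex cone $\mathcal K$ generated by these chords therefore satisfies $-\mathcal K\subset\mathcal K^\circ$, where $\mathcal K^\circ$ is the polar cone. Put $U=\mathcal K^\circ\cap\mathbb B$. By (3), $t$ is a record for every $u\in U$.

Every vector is the orthogonal sum of its projections on $\mathcal K$ and $\mathcal K^\circ$, so $\mathbb B\subset U-U$. The Rogers–Shephard inequality [17] states that $\operatorname{vol}(U-U)\le\binom{2n}{n}\operatorname{vol}U$ for a convex body $U$. Hence $\operatorname{vol}U\ge4^{-n}\operatorname{vol}\mathbb B$.

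Given a unit vector $v$, let $u_0$ maximize $|\langle u,v\rangle|$ over $U$. The maximum is at least $1/2$, because $v\in U-U$. On the subset $u_0+(U-u_0)/4$ of $U$, one has $|\langle u,v\rangle|\ge1/4$. Consequently,

$$\int_U|\langle u,\dot x(t)\rangle|\,du\ge\tfrac14\,16^{-n}|\dot x(t)|\operatorname{vol}\mathbb B.$$

Integrating (9) over $\mathbb B$ and applying Fubini's theorem gives (8). ∎

**Lemma 2.** *Let the input of (7) be $u=a+\delta b+\tilde u$ with $\dot a=-v+\tilde v$, where $a,b,v$ are absolutely continuous. Suppose that $|\xi(0)+A^{-1}Ba(0)|\le\rho$. There is $\lambda_0>0$, depending only on $A$, such that, in either norm $\|\cdot\|_1$ or $\|\cdot\|_*$,*

$$\begin{aligned}\|\eta-J(a+\delta b)+\delta Dv\|\le C\Big(&\delta^2\|\dot v\|+\delta^2\|\dot b\|+\delta\|\tilde v\|+\|\tilde u\|+\beta\\&+(\rho+\delta|v(0)|+\delta|b(0)|)\,\|e^{-\lambda_0t/\delta}\|\Big).\end{aligned}\tag{10}$$

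**Proof.** Choose $\lambda_0$ with $|e^{At}|\le Ce^{-\lambda_0t}$. Convolution with a kernel bounded by $e^{-\lambda_0t/\delta}$ has gain at most $C\delta$ in both norms, since $1+t\le(1+s)(1+t-s)$. Thus $\tilde u$ and $E$ contribute at most $C(\|\tilde u\|+\beta)$, and by linearity they may be set to zero.

Variation of constants for $\tilde\xi=\xi+A^{-1}Bu$ gives

$$\eta-Ju=C_1e^{At/\delta}\tilde\xi(0)+\int_0^tk\Big(\frac{t-s}\delta\Big)\dot u(s)\,ds,\qquad k(s)=C_1e^{As}A^{-1}B.$$

The initial term and the parts $\tilde v$ and $\delta\dot b$ of $\dot u$ are bounded as in (10). For the part $-v$, put $k_1(s)=C_1e^{As}A^{-2}B$, so that $k_1'=k$ and $k_1(0)=-D$. Integration by parts gives

$$\int_0^tk\Big(\frac{t-s}\delta\Big)v(s)\,ds=\delta Dv(t)+\delta k_1\Big(\frac t\delta\Big)v(0)+\delta\int_0^tk_1\Big(\frac{t-s}\delta\Big)\dot v(s)\,ds,$$

which accounts for the remaining terms. ∎

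**Theorem 1.** *Under Assumption 1, for any estimator (7) and any $\delta\le c\,16^{-n}$, the trajectory $x$ has finite length, converges to a minimizer of $f$, and satisfies*

$$\operatorname{dev}(x)\le C(16^n\delta+\beta).$$

**Proof.** Apply Lemma 2 with $b=v=0$ to both estimators. For the first, take $a=\phi(x)$. For the second, take $a=\psi(x)$ and $\tilde u=u_2-\psi(x)$, so that $|\tilde u|\le l|e_1|$. This gives

$$\|d\|_1\le C(\delta\|\dot x\|_1+\delta\rho+\beta).\tag{11}$$

By (3) with $y\equiv x^*$, the diameter in (8) is at most $2(R+\|d\|_1)$. Hence $\|\dot x\|_1\le16^{n+1}(R+\|d\|_1)$. For $\delta\le c16^{-n}$, these two inequalities give $\|d\|_1\le C(16^n\delta+\beta)$ for every $T$.

The deviation bound follows from (3). Both $\dot x$ and $\nabla f(x)=d-\dot x$ are integrable on $[0,\infty)$. So $x$ converges to a critical point, which is a minimizer. ∎

Under Assumption 2, the disturbance $d$ has a structure that (11) ignores. Let $\Phi(x)$ be the Jacobian of $\phi$. Let $\Psi_1(x)$ and $\Psi_2(x)$ be the block diagonal matrices formed by the two partial Jacobians of $\nabla_2f_i$ at $(x_i,\sigma(x))$. Then $\Psi_2$ is symmetric and $\psi'=\Psi_1+\Psi_2J\Phi$. Define

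$$M=\Psi_1^TD\Phi+\Phi^TD\Psi_1+\Phi^T(J\Psi_2D+D\Psi_2J)\Phi.\tag{12}$$

The map $M$ is bounded by $C$ and is $C$-Lipschitz. It is symmetric if $D$ is, and it vanishes if $D=0$. Take $\delta$ so small that $\delta|M|\le1/2$, and put $P=(I+\delta M)^{-1}$.

**Lemma 3.** *Let Assumptions 1–2 hold and let $\delta\le c$. Put $r=\dot x+P(x)g$ and $\chi=|\dot g|+|\dot x||g|+|g|^2$. Then*

$$\|r\|_*\le C(1+\delta^2\|\chi\|_*),\qquad\|r\|_1\le C(\delta^2+\delta^2\|\chi\|_*+\delta\rho+\beta).\tag{13}$$

**Proof.** Write $q=Pg$, so that $\dot x=-q+r$. Define $r_1$ and $r_2$ by

$$e_1=-\delta D\Phi q+r_1,\qquad e_2=-\delta(D\psi'+J\Psi_2D\Phi)q+r_2.$$

By Assumption 2 and the equality of mixed partial derivatives,

$$d=-\Psi_1^Te_1-\Phi^Te_2+\epsilon_1,\qquad u_2=\psi(x)+\Psi_2e_1+\epsilon_2,$$

where

$$|\epsilon_1|+|\epsilon_2|\le C\min(|e_1|,|e_1|^2)\le C(|r_1|+\delta^2|g|^2).$$

The last inequality follows by treating the cases $|e_1|\le2|r_1|$ and $|e_1|>2|r_1|$ separately. Since $g=q+\delta Mq$, substitution into $\dot x=-g+d$ gives

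$$r=-\Psi_1^Tr_1-\Phi^Tr_2+\epsilon_1.$$

Lemma 2 bounds $r_1$ with the choice

$$a=\phi(x),\quad v=\Phi q,\quad\tilde v=\Phi r,\quad b=\tilde u=0.$$

It bounds $r_2$ with the choice

$$a=\psi(x),\quad v=\psi'q,\quad\tilde v=\psi'r,\quad b=-\Psi_2D\Phi q,\quad\tilde u=\Psi_2r_1+\epsilon_2.$$

Each $v$ and $b$ here is $g$ multiplied by a bounded Lipschitz matrix function of $x$. Its derivative is therefore at most $C\chi$, and its initial value is at most $C$. In either norm,

$$\|r\|\le C\big(\delta^2\|\chi\|+\delta\|r\|+\beta+(\rho+\delta)\|e^{-\lambda_0t/\delta}\|\big).$$

Absorbing the term $\delta\|r\|$ proves (13). ∎

The closed loop can now be written as

$$\dot x=-g-\delta M(x)\dot x+\tilde r,\qquad\tilde r=(I+\delta M)r.\tag{14}$$

The lag thus enters through line integrals along the trajectory. These can be much smaller than its length. For a curve $z$ on $[0,T]$, define

$$V[z]=\sup\frac1{\sqrt k}\sum_{j=1}^k|z(t_j')-z(t_j)|,$$

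where the supremum is over all $k$ and all families of $k$ non-overlapping intervals $[t_j,t_j']$. The next lemma is Young's point-removal argument [20] at its critical exponent.

**Lemma 4.** *Let $z$ be absolutely continuous, with length at most $\Lambda>0$ and $V[z]\le V$, where $V>0$. Let $\Omega$ be a matrix function that is 1-Lipschitz on the range of $z$. Then, for every partition $(t_j)$,*

$$\sum_j\Big|\int_{t_j}^{t_{j+1}}\big(\Omega(z)-\Omega(z(t_j))\big)\dot z\,dt\Big|\le V^2\big(2+\ln(1+\Lambda^2/V^2)\big).$$

**Proof.** Put $k_0=\lceil\Lambda^2/V^2\rceil$. Add fewer than $k_0$ points so that every piece of the curve has length at most $\Lambda/k_0$. The sum for the refined partition is at most $\Lambda^2/k_0\le V^2$.

Remove the added points one at a time. Removing a point increases the sum by at most $|\Delta^-||\Delta^+|$, where $\Delta^\pm$ are the increments of $z$ on the two adjacent intervals. When $k$ added points remain, their values of $|\Delta^-|+|\Delta^+|$ add up to at most $2V\sqrt k$. One of them can therefore be removed at a cost of at most $V^2/k$. Summing over $k<k_0$ proves the claim. ∎

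**Theorem 2.** *Let Assumptions 1–2 hold.*

*(a) If $D=D^T$ and $\delta\le c/n^2$, then $\operatorname{dev}(x)\le C(n\sqrt\delta+\beta)$.*

*(b) If $D=0$ and $\delta\le c$, then $\operatorname{dev}(x)\le C(\delta^2+\delta\rho+\beta)$.*

*In both cases $x$ has finite length, converges to a minimizer, and satisfies $f(x(t))-f^*\le C/(1+t)$.*

**Proof.** Consider (a). Let $K_1$ be three times the constant in the first inequality of (13), and put $K_0=2K_1/\sqrt{\gamma-1}$. Choose $K_2>R$ with $R^2+2+2K_0K_2<K_2^2$. A constant $K_3$, depending only on $K_0,K_1,K_2$, is fixed in step 4. Suppose that, on $[0,T]$,

$$\|r\|_*\le K_1,\qquad\sup|x-x^*|\le K_2,\qquad V[x]\le K_3\sqrt n.\tag{15}$$

Then $\|\tilde r\|_1\le K_0$. The left sides of (15) are continuous in $T$, and the inequalities are strict at $T=0$. Steps 1–4 show that they are strict whenever they hold, so they hold for all $T$.

*1) Length and line integrals.* Given $\varrho>0$, cut $[0,T]$ each time $x$ has moved a distance $\varrho$ from its position at the previous cut. By (15), there are at most $1+K_3^2n/\varrho^2$ pieces.

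On a piece starting at $t_j$, put $S=I+\delta M(x(t_j))$. This matrix is symmetric, with $\frac12I\preceq S\preceq\frac32I$. By (14), the curve $S^{1/2}x$ is a gradient flow of the convex function $f(S^{-1/2}\,\cdot)$ with disturbance

$$S^{-1/2}\big[\tilde r+\delta\big(M(x(t_j))-M(x)\big)\dot x\big].$$

On this piece, Lemma 1 gives

$$\int|\dot x|\le C16^n\Big(\varrho+\int|\tilde r|+\varrho\int|\dot x|\Big).$$

Take $\varrho=c16^{-n}$, absorb the last term, and sum over the pieces. The result is $\|\dot x\|_1\le Cn\,256^n$.

The length enters Lemma 4 only through a logarithm, so the bound in that lemma is at most $Cn^2$. Apply it with $\Omega(x)=(x-a)^TM(x)$ and with $\Omega=M$, after normalizing their Lipschitz constants. For $\delta\le c/n^2$, this gives

$$\delta\Big|\int_0^t\langle M(x)\dot x,x-a\rangle\Big|\le1,\qquad\delta\sum_j\Big|\int_{t_j}^{t_{j+1}}\big(M(x)-M(x(t_j))\big)\dot x\Big|\le1\tag{16}$$

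for all $t\le T$, all $a$ with $|a-x^*|\le K_2$, and all partitions.

*2) Distance.* Take the inner product of (14) with $x-x^*$. Convexity and (16) give

$$\tfrac12|x(t)-x^*|^2+\int_0^t(f(x)-f^*)\le\tfrac12R^2+1+K_0K_2<\tfrac12K_2^2.$$

Thus the second inequality of (15) is strict.

*3) Remainder.* Since $\dot x=-Pg+r$ and $\frac23I\preceq P\preceq2I$,

$$\frac{d}{dt}f(x)\le-\tfrac13|g|^2+|r|^2.\tag{17}$$

Multiply by $1+t$, integrate, and use step 2:

$$(1+t)(f(x(t))-f^*)+\tfrac13\int_0^t(1+s)|g|^2\,ds\le\tfrac12lR^2+\tfrac12K_2^2+K_1^2.\tag{18}$$

It follows that $(1+t)|g|^2\le C$ and $\int_0^T(1+t)(|g|^2+|\dot x|^2)\le C$. By symmetry of $P$ and cocoercivity,

$$\frac d{dt}\langle Pg,g\rangle=2\langle\dot g,r-\dot x\rangle+\langle\dot Pg,g\rangle\le-\frac{|\dot g|^2}l+l|r|^2+C|\dot x||g|^2.$$

Multiply by $(1+t)^\gamma$ and integrate. Since $\gamma\le3/2$,

$$(1+t)^\gamma|\dot x||g|^2\le C(1+t)|\dot x||g|,$$

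and the integral of the right side is at most $C$. Hence $\|\dot g\|_*\le C$. The two consequences of (18) also bound the other terms of $\chi$, so $\|\chi\|_*\le C$. For small $\delta$, (13) now gives

$$\|r\|_*\le\tfrac23K_1,\qquad\|r\|_1\le C(\delta^2+\delta\rho+\beta).\tag{19}$$

*4) Oscillations.* Let $s\le s'\le T$ and $a=x(s')$. For $t\le s$, convexity and (17) give

$$\langle g(t),x(t)-a\rangle\ge f(x(t))-f(a)\ge-\int_t^T|r|^2.$$

So the negative part of $\langle g,x-a\rangle$ has integral at most $\int_0^Tt|r|^2\le K_1^2$ over $[0,s]$. By (14) and (16), its signed integral is at most $2K_2^2+1+2K_0K_2$. Therefore

$$\int_0^s|\langle g,x-a\rangle|\,dt\le W:=2K_2^2+1+2K_0K_2+2K_1^2.$$

Take $k$ non-overlapping intervals $[t_j,t_j']$ in increasing order. Put $\Delta_j=x(t_j')-x(t_j)$ and $\Sigma=\sum_j|\Delta_j|$. Using the last inequality with $s=t_j$, once for $a=x(t_j)$ and once for $a=x(t_j')$, gives

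$$\int_0^{t_j}|\langle g,\Delta_j\rangle|\,dt\le2W.$$

By (14) and (16),

$$\sum_i\Big|\Delta_i+\int_{t_i}^{t_i'}g\Big|\le\delta\Sigma\sup|M|+1+K_0.$$

Since $|\Delta_j|\le2K_2$, these two bounds imply

$$\sum_{i,j}|\langle\Delta_i,\Delta_j\rangle|\le K_4k+2\delta\Sigma^2\sup|M|,\qquad K_4=4K_2^2+4W+4K_2(1+K_0).$$

On the other hand, the matrix $Z=\sum_j\Delta_j\Delta_j^T/|\Delta_j|$, with zero increments omitted, has trace $\Sigma$. As in the Welch bound [19],

$$\sum_{i,j}|\langle\Delta_i,\Delta_j\rangle|\ge\sum_{i,j}\frac{\langle\Delta_i,\Delta_j\rangle^2}{|\Delta_i||\Delta_j|}=\operatorname{tr}Z^2\ge\frac{\Sigma^2}n.$$

If $\delta\sup|M|\le1/(4n)$, then $\Sigma^2\le2K_4nk$. The third inequality of (15) is thus strict with $K_3=2\sqrt{K_4}$.

*5) Conclusion.* All the estimates above now hold for every $T$. Step 1 gives finite length, and (18) gives the rate and the optimality of the limit.

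The centralized trajectory $y$ has length at most $C16^n$ by Lemma 1. It satisfies $V[y]\le K_3\sqrt n$ by step 4 with $M=0$ and $r=0$. Lemma 4, applied to $z=(x,y)$, therefore gives

$$\Big|\int_0^t\langle M(x)\dot x,x-y\rangle\Big|\le Cn^2.$$

By (14) and monotonicity of $\nabla f$,

$$\operatorname{dev}(x)^2\le Cn^2\delta+2\operatorname{dev}(x)\int_0^\infty|\tilde r|.$$

Together with (19), this proves (a).

In case (b), $M=0$ and (16) is trivial. Drop the third inequality of (15), and omit steps 1 and 4. Steps 2 and 3 require only $\delta\le c$, and they give (18) and (19). Since now $d=r$, the deviation bound follows from (3) and finite length from Lemma 1. ∎

**Remark 2.** In both theorems, finite length of $x$ and stability of (7) imply that the broadcast variables have finite total variation. Hence $\sum_k\theta_i(t_k)<\infty$, where $t_k$ are the triggering times of agent $i$. For $\theta_i(t)=\beta_i(1+t)^{-\gamma}$, each solution has $O(T^\gamma)$ broadcasts in $[0,T]$, however slowly it converges. Here $\gamma$ may be arbitrarily close to one, and the implied constant depends on the solution. No uniform lower bound on inter-event times is claimed.

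## 4. Case studies

This section gives two families of problems in which the lag accumulates along a direction that does not affect the cost. Both use convex functions with prescribed gradient paths. Such functions are traditionally built from nested convex sets; see [5] and its references.

Call a polygon with vertices $p_0,\dots,p_K$ *admissible* if $\langle p_i-p_{i-1},p_j-p_i\rangle\ge0$ whenever $1\le i\le j$.

**Lemma 5.** *Given an admissible polygon and $\varepsilon>0$, there is a $C^\infty$ convex function $F$ with 1-Lipschitz gradient and a minimizer within $\varepsilon$ of $p_K$, whose gradient flow $Y$ from $p_0$ has the following property. For some times $0=s_0<\dots<s_K$, the point $Y(s_i)$ is within $\varepsilon$ of $p_i$, and $Y([s_{i-1},s_i])$ is within $\varepsilon$ of the segment $[p_{i-1},p_i]$.*

**Proof.** Let $\mathcal C_i=\operatorname{conv}\{p_i,\dots,p_K\}$. Admissibility says that $p_i$ is the projection of $p_{i-1}$ on $\mathcal C_i$. A function of the form $\sum_{i\ge1}\mu_i\operatorname{dist}(\cdot,\mathcal C_i)^2$, with $\mu_i>0$, is first constructed by induction on $K$. The case $K=0$ is trivial.

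Let $F_1$ serve for $p_1,\dots,p_K$ with tolerance $\varepsilon/2$, and put $F=\frac12\operatorname{dist}(\cdot,\mathcal C_1)^2+\mu F_1$. The flow of $F_1$ from $p_1$ stays in $\mathcal C_1$, because its velocity always points toward a point of $\mathcal C_1$. After a rescaling of time, it is therefore also a flow of $F$.

As $\mu\to0$, the flow of $F$ from $p_0$ tends to $p_1+e^{-s}(p_0-p_1)$ on bounded intervals. Choose $s_1$ large and then $\mu$ small, so that this flow follows the first segment and ends within $\varepsilon/2$ of $p_1$. By (3), it then stays within $\varepsilon/2$ of the flow from $p_1$. This completes the induction.

For $K\ge1$, the only minimizer is $p_K$. Multiply the function by a small constant to make its gradient 1-Lipschitz, and mollify it. Mollification moves the minimizers, and the flow on a bounded interval, arbitrarily little. ∎

**Theorem 3.** *Suppose that $D+D^T\ne0$. There are constants $l_0,c,C>0$, depending only on the estimator, such that the following hold for every $\delta\le c$, with $C^\infty$ data, $m=2$, $l=l_0$, $R=2$ and $\rho=\beta=0$.*

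*(a) For every $n\ge N+2$, some problem satisfying Assumption 1 has $\operatorname{dev}(x)\ge c\,\delta\,(4/3)^n$.*

*(b) For every $n\ge C/\delta$, some problem satisfying Assumptions 1–2 has $\operatorname{dev}(x)>1/100$.*

**Proof.** *1) A common structure.* Choose agents $i,j$, possibly equal, with $D_*:=N(D_{ij}+D_{ji})\ne0$. Agent $i$ holds the variable $x=(w,z)\in\mathbb R^k\times\mathbb R$. All other decision variables are dummies that enter no function.

Let $\phi_i=(a,h)$, with scalar functions $a(w)$ and $h(w,z)$, and let all other aggregation maps vanish. Give agent $i$ the cost $\mu F(w)+a(w)h(w,z)$, where $0<\mu\le1$. Add $-N^2\sigma_1\sigma_2$ to the cost of agent $j$, and let all remaining costs be zero. The products cancel in (1), so $f=\mu F(w)$. From $x(0)=(p_0,0)$, the centralized trajectory is $(Y(\mu t),0)$.

Algorithm (4) becomes

$$\dot x=-\nabla f(x)+(\mathcal Eh)\nabla a+(\mathcal Ea)\nabla h.\tag{20}$$

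Here $\mathcal E$ acts on the signals $a(w(t))$ and $h(x(t))$. It has transfer function $H(\delta s)$, where $H=N^2G_{ij}G_{ji}-1$. Since $H(0)=0$ and $H'(0)=D_*$, the function $H(s)/s$ is stable and strictly proper. Its impulse response $k_*$ and the derivative $k_*'$ decay exponentially. Because $\rho=0$,

$$(\mathcal Eu)(t)=\int_0^tk_*\Big(\frac{t-s}\delta\Big)\dot u(s)\,ds,\qquad\int_0^\infty k_*=D_*.\tag{21}$$

*2) An exponentially long polygon.* Start with a unit segment in $\mathbb R$. Given an admissible polygon, add one coordinate. Replace the first nine tenths of each segment by a zigzag of slope $\pm1$ in the new coordinate, starting and ending at height zero. Keep all heights between zero and one tenth of the length of the shortest old segment.

The new polygon is admissible. For a step that is left flat, the condition follows from the old one. For a zigzag step, it suffices that every later vertex lie ahead, in the direction of the old segment, by at least its difference in height. On the same old segment this follows from the slope bound. On later old segments it follows from the flat final tenth and the old condition.

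Each new coordinate multiplies the length by $0.9\sqrt2+0.1>4/3$ and leaves the endpoints unchanged. With $k=n-N$, Lemma 5 thus gives a flow $Y$ on an interval $[0,S]$ whose last coordinate satisfies

$$\int_0^S|Y_k'|\ge\tfrac12(4/3)^{k-2}.$$

*3) Proof of (a).* Put $a(w)=w_k$, and assume that $\delta|D_*|\le4$. Choose a smooth function $\alpha\ge0$, compactly supported in $\{s\in(0,S):Y_k'(s)\ne0\}$, with

$$\alpha\le\tfrac14\delta|D_*||Y_k'|,\qquad\int_0^S\alpha\ge\tfrac18\delta|D_*|\int_0^S|Y_k'|.$$

Since $Y'$ never vanishes and $F(Y)$ strictly decreases, $X(s)=(Y(s),\int_0^s\alpha)$ is a smooth embedded arc. Define

$$x(t)=X(s(t)),\qquad\dot s=\mu\frac{|Y'|^2}{|X'|^2}\in[\mu/2,\mu],\qquad s(0)=0.$$

Then $\dot x$ is the orthogonal projection of $-\nabla f(x)=\mu(Y',0)$ on the tangent of the arc. Hence $\dot x+\nabla f(x)=\mu\nu(s)$, where $\nu$ is a smooth normal field with $|\nu|=\alpha|Y'|/|X'|\le\alpha$.

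Evaluate $\mathcal Ea$ along this trajectory. By (21), as $\mu\to0$,

$$\frac{\mathcal Ea}{\mu}\longrightarrow\delta D_*Y_k'\frac{|Y'|^2}{|X'|^2}$$

uniformly for $s$ in the support of $\alpha$. There the limit is nonzero and has modulus at least $2\alpha$. For small $\mu$, the field $\zeta=\mu\nu/\mathcal Ea$, extended by zero, is therefore smooth and normal to the arc, with $|\zeta|\le1$.

Near the arc, let $\pi(x)$ be the parameter of the nearest point, and put

$$h_0(x)=\langle\zeta(\pi(x)),\,x-X(\pi(x))\rangle.$$

This function is smooth, since $\zeta$ vanishes near the endpoints. On the arc, $h_0=0$ and $\nabla h_0=\zeta$. Take a smooth, compactly supported cutoff $\kappa$ with values in $[0,1]$, equal to one near the arc and supported where $|\nabla h_0|\le2$. Set $h=\varepsilon\kappa\sin(h_0/\varepsilon)$ with $\varepsilon\sup|\nabla\kappa|\le1$. Then $|\nabla h|\le3$ everywhere, while $h=0$ and $\nabla h=\zeta$ on the arc.

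Assumption 1 now holds with a constant depending only on $N$. Along $x(t)$ one has $\mathcal Eh=0$, so $x(t)$ is the solution of (20) until it reaches $X(S)$. At that time $z=\int_0^S\alpha\ge c\delta(4/3)^n$, whereas $z=0$ along the centralized flow. This proves (a).

*4) A rotating polygon.* The second example turns through successive coordinate planes, an idea from Baillon's example [3]. Let $k=3q+1$ with $q=\lceil1/(\delta|D_*|)\rceil$. Let $\Gamma$ be the curve formed by the quarter circles from $\mathbf e_1$ to $\mathbf e_2$, from $\mathbf e_2$ to $\mathbf e_3$, and so on up to $\mathbf e_k$, where $\mathbf e_r$ are the coordinate vectors.

Divide each quarter circle by equally spaced rays. Starting from $\mathbf e_1$, project successively on these rays. A step that ends at angle $\vartheta$ in the plane of $\mathbf e_r,\mathbf e_{r+1}$ has direction $-\sin\vartheta\,\mathbf e_r+\cos\vartheta\,\mathbf e_{r+1}$. This direction is orthogonal to the endpoint of the step and has nonnegative inner product with every later vertex. So the polygon is admissible.

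As the spacing tends to zero, the polygon tends to $\Gamma$. By Lemma 5, there are a flow $Y$ and a continuous, strictly increasing parametrization of $\Gamma$ with $|Y(s)-\Gamma(s)|\le1/100$ on $[0,S]$.

*5) Proof of (b).* For $r=0,1$, let $S_r(w)$ be the sum of the squares of those coordinates of $w$ whose index is congruent to $r$ modulo 3. Choose the following fixed smooth functions.

- $a\in[0,1]$ is a function of $S_1$, equal to 0 for $S_1\le0.4$ and to 1 for $S_1\ge0.6$.
- $b\in[0,1]$ is a function of $S_0$, equal to 0 for $S_0\le0.1$ and to 1 for $S_0\ge0.2$.
- $h=b(w)\kappa_0(z)$, where $\kappa_0$ has compact support and $\kappa_0(z)=z$ for $|z|\le1$.

Their first and second derivatives are bounded independently of $k$. Thus Assumptions 1–2 hold with a constant depending only on $N$.

Suppose that $\operatorname{dev}(x)\le1/100$. Then $|z|\le1/100$, and (20) gives $\dot z=b(w)\,\mathcal Ea$. On $[0,S/\mu]$, the values $S_r(w(t))$ differ from $S_r(\Gamma(\mu t))$ by less than $0.05$.

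Call a maximal time interval on which $S_1(\Gamma(\mu t))\in[0.3,0.7]$ a *window*. There are $q$ windows over which $a$ rises from 0 to 1, and $b=1$ throughout each of them. There are $q$ windows over which $a$ falls, and $b=0$ throughout each of them. Extend $a$ to negative times by its initial value. At any time outside the interiors of the windows, $a$ has been constant during the preceding $\tau/\mu$ time units, where $\tau>0$ is independent of $\mu$.

Put $I(t)=\int_{-\infty}^tk_*((t-s)/\delta)\,a(s)\,ds$. Then

$$\mathcal Ea=\dot I=\frac1\delta\int_{-\infty}^tk_*'\Big(\frac{t-s}\delta\Big)\big(a(s)-a(t)\big)\,ds.$$

Outside the interiors of the windows, both $\mathcal Ea$ and $I-\delta D_*a$ are therefore exponentially small in $1/\mu$. These bounds do not depend on the trajectory, because $0\le a\le1$.

As $\mu\to0$, each rising window contributes $\delta D_*+o(1)$ to $z$, and each falling window contributes zero. The remaining time, which is at most $S/\mu$, contributes $o(1)$. Hence

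$$z(S/\mu)=q\delta D_*+o(1).$$

Since $q\delta|D_*|\ge1$, this contradicts $|z|\le1/100$ for small $\mu$. The example uses $k+N\le C/\delta$ variables, and dummy variables give every larger $n$. ∎

**Corollary 1.** *Fix a symmetric estimator (7), $l\ge l_0$ and $R\ge2$. Consider the supremum of $\operatorname{dev}(x)$ over all dimensions, all problems satisfying Assumptions 1–2, and all initial data and thresholds allowed in Section 3, including continuous communication. This supremum tends to zero as $(\delta,\beta)\to0$ if and only if $D=0$.*

**Proof.** Combine Theorem 2(b) and Theorem 3(b). ∎

In particular, on every connected graph with at least two nodes, the PI estimator (5) fails this test and the cascade of Remark 1 passes it.

## 5. Conclusion

For a convex global cost with a minimizer and Lipschitz data, the two-time-scale event-triggered algorithm has been shown to follow the centralized gradient flow for all time, without an error bound, once $\delta$ and the thresholds are small enough. For symmetric estimators with lag, the required separation of time scales is exponential in the dimension under Assumption 1 and polynomial under Assumptions 1–2. Under the latter assumptions, it is independent of the dimension exactly when the lag vanishes.

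The precise orders are not determined: the base of the exponential lies between $4/3$ and $16$, and the degree of the polynomial between 1 and 2. The dependence of the constants on the graph has not been tracked. Whether a polynomial separation suffices for nonsymmetric estimators, such as those on directed graphs, is left open.
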